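# Nearly Instance-Optimal Stochastic Acceleration for Convex Quadratic Losses under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how far stochastic gradient methods can be accelerated on each strongly convex problem with convex quadratic losses that satisfies interpolation. Suppose the Hessian has spectrum in $[\mu,L]$, where $L\ge4\mu$. Let $\rho_*(\lambda)$ be the strong growth constant after adding a ridge of size $\lambda$, minimized over all matrix norms. The governing quantity is
$$\mathcal C=\max_{\mu\le\lambda\le L}\rho_*(\lambda)\sqrt{\lambda/\mu}.$$
A single-pass method with $O(\log(L/\mu))$ momentum buffers and no preconditioner reaches relative mean-squared error $\epsilon$ in dimension $d$ using $O(\mathcal C\log^2(L/\mu)\log(dL/\mu\epsilon))$ stochastic gradients. On the same problem, $\mathcal C\log(1/\epsilon)/14$ gradients are necessary for every single-pass method that has predetermined scalar coefficients and also solves the noiseless problems with curvature in $[\mu,L]$. As $\epsilon\to0$, this lower bound extends to arbitrary single-pass algorithms on rotated direct sums of these problems. The quantity $\mathcal C$ is at most a constant times the known rates based on strong growth or on the statistical condition number, and can be polynomially smaller than both.

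## 1 Introduction

When one parameter vector minimizes the loss on every sample, the noise in stochastic gradients vanishes at the solution. This property, called interpolation, lets stochastic gradient descent (SGD) converge linearly on strongly convex problems with a constant step-size [1, 2]. It is less clear how much more can be gained from momentum.

There are two main answers. Vaswani et al. [3] obtain complexity $O(\rho\sqrt{L/\mu}\log(1/\epsilon))$, where $\rho$ is the strong growth constant. For least squares, Jain et al. [4] and Liu and Belkin [5] obtain $O(\sqrt{\kappa\tilde\kappa}\log(1/\epsilon))$, where $\kappa$ governs SGD and $\tilde\kappa$ is the statistical condition number. Mishkin, Pilanci and Schmidt [6] sought to replace $\rho$ by $\sqrt\rho$ in the first bound. They later found that their analysis requires exact gradients, and asked which dependence is correct. They also introduced strong growth in matrix norms in order to study preconditioning.

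Each of these bounds describes the noise by one or two constants in a norm chosen in advance. None says what rate is achievable on a given problem. We answer that question for convex quadratic losses. Matrix strong growth turns out to be the right notion even without preconditioning, provided that it is measured separately at each scale of curvature and in the best norm for that scale.

We prove three main results.

- **Upper bound (Theorem 4).** One momentum method attains the rate $\mathcal C$ on every such problem, up to a factor $\log^2(L/\mu)$. Only its batch size depends on the noise. Its iteration count matches deterministic acceleration up to logarithmic factors.
- **Lower bound on each problem (Theorem 6).** No choice of predetermined scalar step-sizes, momentum terms, batches or restarts beats $\mathcal C$ by more than a constant, if the method must also solve noiseless problems with curvature in $[\mu,L]$.
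- **Lower bound for arbitrary algorithms (Theorem 7).** The same asymptotic rate is necessary for every algorithm that queries each sample once, if it must handle high-dimensional rotated direct sums of these problems.

For example, consider Gaussian least squares with eigenvalues $i^{-2}$, $1\le i\le d$. The bounds of [3] and [4, 5] scale as $d^3$ and $d^{3/2}$, whereas $\mathcal C=\Theta(d)$. For non-quadratic losses, our results describe only local convergence (Corollary 9). Proofs are in the appendices.

### 1.1 Additional Related Work

Gupta et al. [7] and Yu et al. [8] give further accelerated methods under strong growth. Chen et al. [9] extend the $\sqrt{\kappa\tilde\kappa}$ rate to generalized linear prediction. Known negative results concern particular momentum schemes [5, 10] or worst-case problems [11]. Lee et al. [12] study how the batch size affects heavy-ball momentum on quadratics, and Morwani et al. [13] do so for heavy ball and the method of [4].

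The closest work to our upper bound is that of Yarotsky and Velikanov [14] and Yarotsky [15], who analyze SGD with memory through generating functions. For power-law spectra and a spectral model of the noise, [15] shows that long memory can multiply the convergence exponent by up to two, and approximates such memory with finitely many buffers. Our method builds on this idea, and the power-law exponents in Example 11 have counterparts there. Ferbach et al. [16] obtain gains on power-law problems with time-varying momentum, and Lucas et al. [17] proposed combining several momentum buffers. Our contribution is a rate for arbitrary spectra and noise distributions, with a matching lower bound for each of them.

Several tools are classical. Reducing mean-square stability to the spectral radius of a feedback operator is standard in control [18]. Potential theory has long been used to bound deterministic iterations [19]. Random rotations reduce adaptive algorithms to Krylov methods [20]. The lower bound combines these last two tools with a matrix-valued version of the $\chi^2$ change-of-measure inequality.

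## 2 Assumptions

We minimize $f(w)=\mathbb E f(w,z)$ over $\mathbb R^d$, where
$$f(w,z)=\tfrac12(w-w^*)^\top H_z(w-w^*),\qquad H_z\succeq0,\qquad \mathbb E\|H_z\|^2<\infty .$$
Up to additive constants, this is the general form of convex quadratic losses under interpolation. Least squares is the case $H_z=xx^\top$.

Write $H=\mathbb EH_z$ and assume $\mu I\preceq H\preceq LI$ with $\mu>0$. Enlarging $L$ if necessary, we take $Q=L/\mu\ge4$. Every stochastic gradient uses a new independent sample from one fixed distribution. Unmarked norms are Euclidean or operator norms.

Following [6], *matrix strong growth* holds for $D\succ0$ with constant $t$ if
$$\mathbb E\|\nabla f(w,z)\|_{D^{-1}}^2\le t\,\|\nabla f(w)\|_{D^{-1}}^2\quad\text{for all }w. \tag{1}$$
The smallest constant for $D=I$ is the strong growth constant $\rho$. The smallest constant for $D=H$ is the statistical condition number $\tilde\kappa$. We let $\kappa$ be the smallest number with $\mathbb EH_z^2\preceq\kappa\mu H$. If each loss is $L_{\max}$-smooth, then $\kappa\le L_{\max}/\mu$.

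**Definition 1 (Growth profile).** For $\lambda\ge0$, let $\rho_*(\lambda)$ be the infimum, over all $D\succ0$, of the constants in (1) for the losses $f(w,z)+\frac\lambda2\|w-w^*\|^2$. With $\Lambda=\{\mu,2\mu,4\mu,\dots\}\cap[\mu,L]$, set
$$\mathcal C=\max_{\mu\le\lambda\le L}\rho_*(\lambda)\sqrt{\lambda/\mu},\qquad \mathcal C_+=\sum_{\lambda\in\Lambda}\rho_*(\lambda)\sqrt{\lambda/\mu}.$$

The ridge term and the matrix $D$ appear only in the analysis. Adding the ridge hides directions with curvature far below $\lambda$, so $\rho_*(\lambda)$ measures the noise in the remaining directions. The infimum over norms has a closed form.

**Lemma 2.** Let $\Delta_\lambda=(H+\lambda I)^{-1/2}(H_z-H)(H+\lambda I)^{-1/2}$.

1. We have $\rho_*(\lambda)=1+\|\mathbb E[\Delta_\lambda\otimes\Delta_\lambda]\|$, and $\mathbb E(H_z+\lambda I)^{\otimes2}\preceq\rho_*(\lambda)(H+\lambda I)^{\otimes2}$.
2. The profile is non-increasing, $\rho_*(0)\le\min\{\rho,\tilde\kappa\}$, and $\rho_*(\lambda)\le1+\kappa\mu/\lambda$ for $\lambda>0$.

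## 3 Convergence of Multi-Scale Momentum

Our method keeps one momentum buffer for each dyadic time scale. Define
$$J=\lceil\log_2(16Q)\rceil,\qquad \theta=1-\frac1{4\sqrt{JQ}},\qquad \bar a=1-2^{-J},\qquad \eta=\frac{\theta}{4\bar aL},$$
and, for $j=1,\dots,J$,
$$a_j=2^{-j},\qquad \beta_j=\theta(1-a_j),\qquad \gamma_j=\frac{\theta^2a_j^3}{\bar a(1-\beta_j)}.$$
Let $g_k$ be the average of $b$ stochastic gradients at $w_k$. Starting from $v_0^j=0$, *multi-scale momentum* performs
$$
\begin{aligned}
w_{k+1}&=w_k-\eta g_k+\sum_{j=1}^J\gamma_jv_k^j,\\
v_{k+1}^j&=\beta_jv_k^j+w_{k+1}-w_k .
\end{aligned}\tag{2}
$$

We first describe how gradient errors propagate through (2).

**Lemma 3.** Let $x_k=\theta^{-k}(w_k-w^*)$ and $\xi_k=\theta^{-k}(g_k-\nabla f(w_k))$. There are real functions $r_1,r_2,\dots$ on $[\mu,L]$ such that
$$x_k=\sum_{n\ge1}\theta^nr_{k+n}(H)Hx_0-\sum_{n=1}^kr_n(H)\xi_{k-n}. \tag{3}$$
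For $\mu\le h\le h'\le L$, the kernel $K(h,h')=\sum_nr_n(h)r_n(h')$ satisfies
$$|K(h,h')|\le\frac{42\sqrt{J/L}}{\sqrt h\,h'}. \tag{4}$$

A gradient error $\xi$ along a direction of curvature $h$ corresponds to a displacement $\xi/h$. By (4), the method passes on only $O(\sqrt{Jh/L})$ times the variance of that displacement. Flat directions can therefore tolerate much more relative noise than steep ones. Accounting for the way errors generate further noise gives the upper bound.

**Theorem 4.** Under the assumptions of Section 2, if $b\ge336\,\mathcal C_+\sqrt{J/Q}$, then the iterates (2) satisfy
$$\mathbb E\|w_k-w^*\|^2\le1344\sqrt d\,J^{3/2}Q^2\exp\Big(-\frac{k}{2\sqrt{JQ}}\Big)\|w_0-w^*\|^2 .$$
With the smallest such $b$, relative mean-squared error $\epsilon\in(0,1)$ is reached using
$$O\big(\mathcal C_+\log Q\,\log(dQ/\epsilon)\big)\le O\big(\mathcal C\log^2Q\,\log(dQ/\epsilon)\big)$$
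stochastic gradients.

### 3.1 Lower Bounds

A *linear method* with $N$ stochastic gradients has the form
$$w_k=w_0-\sum_{j=1}^kc_{kj}\nabla f(w_{j-1},z_j),\qquad k=1,\dots,N,$$
and returns $w_N$. The real coefficients may be tuned using the full distribution of $H_z$, but may not depend on the observed gradients. This class allows arbitrary memory, time-varying parameters, averaging and restarts. Mini-batches correspond to repeated query points. It contains (2) and the methods of [3–5].

For $S=\{j_1<\dots<j_m\}$, write $H_S=H_{z_{j_m}}\cdots H_{z_{j_1}}$. By induction, a linear method satisfies $w_N-w^*=X(w_0-w^*)$, where
$$X=I+\sum_{\emptyset\ne S\subseteq\{1,\dots,N\}}c_SH_S,\qquad c_S\in\mathbb R. \tag{5}$$
On a noiseless scalar problem of curvature $h$, it multiplies the error by $p(h)$, where $p(\zeta)=1+\sum_Sc_S\zeta^{|S|}$. We call $X$ *$\epsilon$-accurate* if
$$\mathbb E[X^\top X]\preceq\epsilon I\qquad\text{and}\qquad p(h)^2\le\epsilon\ \text{ for all }h\in[\mu,L]. \tag{6}$$

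The first condition says that the method solves the given problem from every starting point. The second is the usual convention under which Chebyshev acceleration is optimal. It excludes methods that exploit the exact eigenvalues, such as taking the $d$ step-sizes $1/\lambda_i(H)$ on a noiseless problem. Theorem 4 gives both conditions, since noiseless problems have $\rho_*\equiv1$.

The main step is to show that accuracy under noise restricts $p$ throughout the complex plane. For $\zeta\in\mathbb C\setminus[\mu,L]$, let $G_\zeta=(H-\zeta I)^{-1}(H_z-H)$. Let $s(\zeta)$ be the spectral radius of the map $M\mapsto\mathbb E[G_\zeta MG_\zeta^*]$.

**Proposition 5.** If $X$ has the form (5) and $\mathbb E[X^\top X]\preceq\epsilon I$, then
$$|p(\zeta)|^2\le\epsilon\,\big(1+1/s(\zeta)\big)^N\qquad\text{whenever }s(\zeta)>0.$$

On the negative axis, $s(-\lambda)=\rho_*(\lambda)-1$. Informally, at scale $\lambda$ the polynomial behaves as if its degree were only $N/\rho_*(\lambda)$. A maximum principle argument turns this into a lower bound.

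**Theorem 6.** For every problem in Section 2, every $\epsilon$-accurate $X$ of the form (5) satisfies
$$N\ge\frac{\mathcal C}{14}\log\frac1\epsilon .$$
In particular, this holds for every $\epsilon$-accurate linear method.

No such statement can hold for arbitrary algorithms on one fixed problem. In Gaussian least squares, for instance, $d$ gradients and their loss values determine $w^*$ exactly. This advantage disappears when the problem is replicated.

Define the *family* of a problem to consist of all problems with an arbitrary minimizer and sample Hessians
$$U\big(H_{z^1}\oplus\dots\oplus H_{z^n}\oplus\operatorname{diag}(h^1,\dots,h^n)\big)U^\top .$$
Here $n\ge1$, the $z^i$ are independent copies of $z$, the $h^i\in[\mu,L]$ are fixed, and $U$ is a fixed orthogonal matrix. A linear method acts separately on each block. Hence Theorem 4 holds on the whole family with the original values of $d$ and $\mathcal C_+$.

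**Theorem 7.** Fix a problem as in Section 2. Consider any randomized algorithm that makes $N$ adaptive queries, each returning the loss and gradient of a new sample. Suppose its output satisfies $\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w_0-w^*\|^2$ on every member of the family, with $U$ and $w^*$ unknown. Then
$$N\ge\frac{\mathcal C}{14}\log\frac1{(d+1)(N+1)^2\epsilon}.$$
Consequently, the least such $N$, denoted $N(\epsilon)$, satisfies
$$\frac{\mathcal C}{14}\le\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}\le O(\mathcal C\log^2Q).$$

### 3.2 Specializations

In this subsection and Section 4, we take $\mu=\lambda_{\min}(H)$ and $L=\max\{\lambda_{\max}(H),4\mu\}$. Lemma 2 then bounds $\mathcal C$ in terms of familiar constants.

**Corollary 8.** We have $\mathcal C=O(\mathcal C_+)$ and
$$\mathcal C_+=O\Big(\min\big\{\rho_*(0)\sqrt Q,\ \sqrt{\rho_*(0)\,\kappa}\big\}\Big).$$

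Suppose (1) holds with constant $\rho_D$ for some matrix $D$. Then the rate $\sqrt{\rho_D\kappa}$ is attainable up to logarithmic factors, without knowing or applying $D$. The choice $D=H$ recovers the rate $\sqrt{\kappa\tilde\kappa}$ in this sense.

Theorems 4 and 6 also identify the batch size needed for deterministic acceleration. With batches of size $b$, an $\epsilon$-accurate linear method needs at least $\mathcal C\log(1/\epsilon)/(14b)$ iterations. Up to logarithmic factors, the smallest batch size that permits $\sqrt Q$ iterations is therefore
$$\max_{\mu\le\lambda\le L}\rho_*(\lambda)\sqrt{\lambda/L}.$$

The same profile governs linear methods near the solution of a non-quadratic problem.

**Corollary 9.** Suppose the losses are convex, $L_{\max}$-smooth, and all minimized at $w^*$. Suppose they are twice differentiable at $w^*$, with Hessians $H_z$ and $\mathbb EH_z\succ0$. Then Theorem 4, and Theorem 6 for linear methods, hold with the relative error on the problem replaced by
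$$\limsup_{w_0\to w^*}\frac{\mathbb E\|\hat w-w^*\|^2}{\|w_0-w^*\|^2},$$
where $\hat w$ is the output of the method.

## 4 Comparison to Existing Rates

Table 1 compares the guarantees. By Corollary 8 and $\tilde\kappa\le\kappa$, our rate is never worse than another entry by more than a factor $O(\log Q)$.

| Problem | SGD | Vaswani et al. [3] | ASGD, MaSS [4, 5] | Theorem 4 | Lower bound |
|---|---|---|---|---|---|
| General bound | $\kappa$ | $\rho\sqrt Q$ | $\sqrt{\kappa\tilde\kappa}$ | $\mathcal C_+\log Q$ | $\mathcal C$ |
| Example 11, $h_i=i^{-2}$ | $d^2$ | $d^3$ | $d^{3/2}$ | $d\log^2d$ | $d$ |
| Example 12 | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ | $1$ | $1$ |

*Table 1. Coefficient of $\log(1/\epsilon)$ in bounds on the number of stochastic gradients, up to constants. The last two rows evaluate the formulas in the first row. Lower bounds are in the sense of Theorems 6 and 7.*

For quadratics, the question of [6] can now be answered problem by problem. In the sense of Section 3, and up to logarithmic factors, the rate $\sqrt{\rho L/\mu}$ is attainable exactly when $\rho_*(\lambda)\lesssim\sqrt{\rho L/\lambda}$ throughout $[\mu,L]$. This fails if the steepest directions are as noisy as $\rho$ allows.

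**Example 10 (Noise in steep directions).** Let $\lambda_{\max}(H)\ge4\mu$. Take $H_z=\rho H$ with probability $1/\rho$, and $H_z=0$ otherwise. The strong growth constant is $\rho$, and $\mathcal C\ge\frac14\rho\sqrt Q$.

Thus the bound of [3] cannot be improved using only $\rho$, $\mu$ and $L$. In regression, by contrast, a large value of $\rho$ may come from having many flat directions.

**Example 11 (Gaussian least squares).** Let $H_z=xx^\top$ with $x\sim N(0,H)$, and let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$. Then
$$\mathcal C=\Theta\Big(\max_i\ i\sqrt{h_i/h_d}\Big),\qquad \sqrt{\kappa\tilde\kappa}=\Theta\Big(\sqrt{d\operatorname{tr}H/h_d}\Big).$$
For $h_i=i^{-\alpha}$ with fixed $\alpha>1$, these are $\Theta(d^{\max\{1,\alpha/2\}})$ and $\Theta(d^{(1+\alpha)/2})$.

For $\alpha\le2$, method (2) therefore uses a nearly linear number of samples and nearly linear memory. The last example shows why Definition 1 must optimize over norms.

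**Example 12 (The choice of norm).** Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Draw $x=e_0\pm n^{1/4}e_i$, with an independent uniform sign and uniform $i\in\{1,\dots,n\}$. Set
$$H_z=xx^\top+(1-n^{-1/2})(I-e_0e_0^\top).$$
Then $H=I$ and $\rho=\tilde\kappa=\kappa=\Theta(\sqrt n)$, but $\rho_*(0)\le3$ and $\mathcal C\le6$.

## 5 Conclusion

For convex quadratic losses under interpolation, the growth profile determines the achievable single-pass rate up to a factor $\log^2(L/\mu)$. The lower bound applies to linear methods on each problem under condition (6), and to arbitrary algorithms on the family that the problem generates. One momentum method attains the upper bound, given a suitable batch size.

Several questions remain. We do not know how much of the logarithmic gap is necessary. Choosing the batch size requires an upper bound on the profile, and it would be useful to estimate this during optimization. Finally, our result for non-quadratic losses is local, and a global analogue would have to account for changing Hessians.

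## Appendix A. Assumptions: Proofs

For a square-integrable random matrix $G$, write $\Phi_G(M)=\mathbb E[GMG^*]$. This map preserves the semidefinite order. We use two standard facts about its spectral radius $\operatorname{spr}\Phi_G$.

- **(P1)** It is an eigenvalue of $\Phi_G$, with a nonzero positive semidefinite eigenvector [21].
- **(P2)** It equals $\lim_n(\operatorname{tr}\Phi_G^n(I))^{1/n}$. This follows from Gelfand's formula, since positive semidefinite matrices span all matrices.

For real symmetric $G$, the map $\Phi_G$ is represented in the Frobenius inner product by the symmetric matrix $\mathbb E[G\otimes G]$.

**Proof of Lemma 2.** Put $B=H+\lambda I$ and $A=I+\Delta_\lambda$. For the regularized losses, (1) says
$$\mathbb E[(H_z+\lambda I)D^{-1}(H_z+\lambda I)]\preceq tBD^{-1}B.$$
With $M=B^{1/2}D^{-1}B^{1/2}$, this becomes $\Phi_A(M)\preceq tM$.

If this holds for some $M\succ0$, iterating and applying (P2) gives $\operatorname{spr}\Phi_A\le t$. Conversely, if $t>\operatorname{spr}\Phi_A$, it holds for $M=\sum_{n\ge0}t^{-n}\Phi_A^n(I)$. Hence
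$$\rho_*(\lambda)=\operatorname{spr}\Phi_A=\|\mathbb E[A\otimes A]\|,$$
which gives the matrix inequality in part 1. Since $\mathbb E\Delta_\lambda=0$, we have $\Phi_A=\mathrm{id}+\Phi_{\Delta_\lambda}$. Now (P1) gives $\rho_*(\lambda)=1+\operatorname{spr}\Phi_{\Delta_\lambda}$, which is the stated formula.

For $\lambda'\ge\lambda$, we have $\Delta_{\lambda'}=T\Delta_\lambda T$ with $T=B^{1/2}(H+\lambda'I)^{-1/2}$ and $\|T\|\le1$. This proves monotonicity. The choices $D=I$ and $D=H$ bound $\rho_*(0)$. Finally,
$$\Phi_{\Delta_\lambda}(I)\preceq\lambda^{-1}B^{-1/2}\,\mathbb E[H_z^2]\,B^{-1/2}\preceq(\kappa\mu/\lambda)I,$$
so $\operatorname{spr}\Phi_{\Delta_\lambda}\le\kappa\mu/\lambda$ by (P2). ∎

## Appendix B. Convergence of Multi-Scale Momentum: Proofs

**Proof of Lemma 3.** Put $t_j=1-a_j$ and define
$$m(u)=\sum_{j=1}^J\frac{a_j}{1-t_ju},\qquad P(u)=\frac{(1-u)^2}{u}\,m(u)=\sum_{j=1}^J\Big[\frac{a_j}u-\frac{a_j}{t_j}+\frac{a_j^3}{t_j(1-t_ju)}\Big].$$
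For $|u|\le1$, we have $|m(u)|\le J$ and $\operatorname{Re}m(u)\ge\bar a/2\ge1/4$. In particular, $0\le P(\theta)\le2J(1-\theta)^2=1/(8Q)$. Therefore, for $h\in[\mu,L]$,
$$c(h):=\frac h{4L}-P(\theta)\in\Big[\frac h{8L},\frac h{4L}\Big]\subseteq\Big[\frac1{8Q},\frac14\Big].$$
For $c$ in the last interval, let $R_c(u)=1/(c+P(u))$.

*Step 1: $R_c$ has no pole in the closed unit disc.* We have
$$\operatorname{Im}P(u)=\operatorname{Im}u\cdot\sum_j\Big[\frac{a_j^3}{|1-t_ju|^2}-\frac{a_j}{|u|^2}\Big].$$
For non-real $u$ in the disc, $|1-t_ju|>a_j$. Each bracket is then negative, so $P(u)$ is not real. On $(0,1]$ we have $P\ge0$. On $[-1,0)$ we have $P\le-4m\le-1$. Thus $P$ never equals $-c$ in the disc.

Also $R_c(0)=0$. We can therefore define real, geometrically decaying coefficients by
$$\frac1{4L}R_{c(h)}(u)=\sum_{n\ge1}r_n(h)u^n .$$

*Step 2: the representation (3).* Consider the formal series $y(u)=\sum_k(w_k-w_0)u^k$ and $g(u)=\sum_kg_ku^k$. The increments $w_{k+1}-w_k$ have generating function $(1-u)y(u)/u$. Eliminating the buffers from (2) gives
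$$\frac{1-u}u\Big(1-\sum_j\frac{\gamma_ju}{1-\beta_ju}\Big)y(u)=-\eta g(u).$$
Multiply by $\bar a/\theta$ and use the partial fractions for $P$. The result is
$$\big(P(\theta u)-P(\theta)\big)y(u)=-g(u)/(4L).$$
Substitute $g_k=H(w_k-w_0)+Hx_0+\theta^k\xi_k$ and solve on each eigenspace of $H$. This yields
$$w_k-w_0=-\sum_{n=1}^k\theta^nr_n(H)\big(Hx_0+\theta^{k-n}\xi_{k-n}\big).$$
By the definition of $c(h)$, we have $\sum_{n\ge1}\theta^nr_n(h)=1/h$. Adding $x_0$ and dividing by $\theta^k$ gives (3).

*Step 3: bounds on the unit circle.* Write $R_c$ for $R_c(e^{i\omega})$, where $0\le\omega\le\pi$. On the circle, $P(e^{i\omega})=-4\sin^2(\omega/2)\,m(e^{i\omega})$. Put $\omega_c=\sqrt{c/(2J)}$. Since $4^J\ge16JQ$, we have $2^{-J}\le\omega_c\le1$. We claim that
$$|R_c|\le\frac2c\ \text{ on }[0,\omega_c],\qquad\int_{\omega_c}^\pi\omega|R_c|^2\,d\omega\le\frac{50}c. \tag{7}$$
The first bound follows from $|P|\le J\omega^2\le c/2$.

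For the second, use $\int_0^\pi\sin(n\omega)\cot(\omega/2)\,d\omega=\pi$ for $n\ge1$. Applying this to the Taylor series of $R_c$ gives
$$\int_0^\pi\operatorname{Im}R_c\,\cot(\omega/2)\,d\omega=\pi R_c(1)=\pi/c.$$
Since $\operatorname{Im}R_c=-|R_c|^2\operatorname{Im}P$, this identity reads
$$\int_0^\pi\chi(\omega)|R_c|^2\,d\omega=\frac\pi c,\qquad \chi(\omega)=2\sin^2\omega\sum_j\frac{a_jt_j}{a_j^2+4t_j\sin^2(\omega/2)}\ge0 .$$
For $2^{-J}\le\omega\le\pi/2$, some $a_j$ lies in $[\omega/4,\omega]$. Keeping only that term gives
$$\chi(\omega)\ge\frac{8\omega^2}{\pi^2}\cdot\frac{2}{17\omega}\ge\frac\omega{11}.$$
For $\omega\ge\pi/2$, we have $|P|\ge1/2$ and hence $|R_c|\le4$. The integral in (7) is thus at most $11\pi/c+6\pi^2\le50/c$.

*Step 4: the kernel.* Let $c=c(h)\le c'=c(h')$. Split the integral below at $\omega_c$ and $\omega_{c'}$. By (7), with Cauchy–Schwarz on the last two pieces,
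$$\int_0^\pi|R_c||R_{c'}|\,d\omega\le\frac{4\omega_c}{cc'}+\frac2{c'}\sqrt{\frac{50}c\log\frac{\omega_{c'}}{\omega_c}}+\frac{50}{\omega_{c'}\sqrt{cc'}}\le\frac{(3+15+71)\sqrt J}{\sqrt c\,c'} .$$
By Parseval's identity, $|K(h,h')|$ is at most this quantity divided by $16\pi L^2$. Using $c\ge h/(8L)$ and $c'\ge h'/(8L)$ gives (4). ∎

**Proof of Theorem 4.** Let $\bar x_k$ be the deterministic first sum in (3), and put $Y^0=\sum_{k\ge0}\bar x_k\bar x_k^\top$. Minkowski's inequality on each eigenspace, followed by (4), gives
$$\operatorname{tr}Y^0\le\max_h\frac{h^2K(h,h)}{(1-\theta)^2}\|x_0\|^2\le672J^{3/2}Q\|x_0\|^2. \tag{8}$$

Define the order-preserving maps
$$\Gamma(M)=\mathbb E[H_zMH_z]-HMH,\qquad \mathcal K(M)=\sum_nr_n(H)Mr_n(H),\qquad \mathcal T=\frac1b\mathcal K\Gamma .$$
The $\xi_k$ are martingale differences with $\mathbb E[\xi_k\xi_k^\top]=\Gamma(\mathbb E[x_kx_k^\top])/b$. Take second moments in (3) and sum over $k\le k_0$. The matrix $Y=\sum_{k\le k_0}\mathbb E[x_kx_k^\top]$ then satisfies
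$$Y\preceq Y^0+\mathcal T(Y). \tag{9}$$

We now bound powers of $\mathcal T$ as an operator for the Frobenius norm. In an eigenbasis of $H$, the map $\mathcal K$ multiplies each matrix entry by the corresponding $K(h,h')$. Let
$$\bar{\mathcal K}=168\sqrt{J/L}\sum_{\lambda\in\Lambda}\sqrt\lambda\,\big((H+\lambda I)^{-1}\big)^{\otimes2},$$
which also acts entrywise in this basis. Given $h\le h'$, choose $\lambda=th\in\Lambda$ with $1/2<t\le1$. Then
$$\frac{\sqrt\lambda}{(h+\lambda)(h'+\lambda)}\ge\frac{\sqrt t}{(1+t)^2}\cdot\frac1{\sqrt h\,h'}\ge\frac1{4\sqrt h\,h'} .$$
Hence (4) gives $\|\mathcal K\bar{\mathcal K}^{-1}\|\le1$.

Let $B$ be either $\mathbb E[H_z\otimes H_z]$ or $H\otimes H$. Because $H_z\succeq0$, Lemma 2 gives $0\preceq B\preceq\rho_*(\lambda)(H+\lambda I)^{\otimes2}$ for every $\lambda\ge0$. Therefore
$$\|\bar{\mathcal K}^{1/2}B\bar{\mathcal K}^{1/2}\|=\|B^{1/2}\bar{\mathcal K}B^{1/2}\|\le168\sqrt{J/L}\sum_{\lambda\in\Lambda}\sqrt\lambda\,\rho_*(\lambda)\le\frac b2 .$$
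The operator $\Gamma$ is the difference of these two positive semidefinite operators, so it obeys the same bound. It follows that
$$\|\bar{\mathcal K}^{-1/2}\mathcal T\bar{\mathcal K}^{1/2}\|\le\tfrac1b\|\mathcal K\bar{\mathcal K}^{-1}\|\,\|\bar{\mathcal K}^{1/2}\Gamma\bar{\mathcal K}^{1/2}\|\le\tfrac12 .$$
The condition number of $\bar{\mathcal K}$ is at most $Q^2$. Thus $\|\mathcal T^n\|\le Q2^{-n}$.

Iterating (9) now gives $Y\preceq\sum_{n\ge0}\mathcal T^n(Y^0)$, and hence $\operatorname{tr}Y\le2Q\sqrt d\operatorname{tr}Y^0$. Together with (8) and $\theta^{2k}\le\exp(-k/(2\sqrt{JQ}))$, this proves the error bound.

Finally, $\mathcal C_+\ge\sqrt{Q/2}$, so rounding $b$ up changes it by at most a constant factor. The gradient count follows from $\mathcal C_+\le J\mathcal C$. ∎

### B.1 Lower Bounds: Proofs

**Proof of Proposition 5.** Write $G=G_\zeta$ and $s=s(\zeta)$. By (P1), there is a nonzero $\Sigma\succeq0$ with $\mathbb E[G\Sigma G^*]=s\Sigma$. Let $V=\Sigma^{1/2}$, with pseudoinverse $V^+$, and define the random matrix
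$$\phi=-s^{-1}VG^*V^+ .$$
Then
$$\mathbb E\phi=0,\qquad \mathbb E[GV\phi]=-V,\qquad \mathbb E[\phi^*\phi]=s^{-1}V^+\Sigma V^+\preceq s^{-1}I.$$
Since $H_z=H+(H-\zeta I)G$, it follows that
$$\mathbb E[V(I+\phi)]=V,\qquad \mathbb E[H_zV(I+\phi)]=\zeta V. \tag{10}$$

Let $\phi_j$ be the copy of $\phi$ determined by $z_j$, and put $W=(I+\phi_1)\cdots(I+\phi_N)$. Integrate over $z_1,z_2,\dots,z_N$ in that order. By (10),
$$\mathbb E[H_SVW]=\zeta^{|S|}V\quad\text{for every }S.$$
The same order of integration gives $\mathbb E[W^*W]\preceq(1+1/s)^NI$.

Thus $p(\zeta)\operatorname{tr}\Sigma=\mathbb E\operatorname{tr}(XV\,WV)$. By Cauchy–Schwarz,
$$|p(\zeta)|^2(\operatorname{tr}\Sigma)^2\le\mathbb E\|XV\|_F^2\;\mathbb E\|WV\|_F^2\le\epsilon(1+1/s)^N(\operatorname{tr}\Sigma)^2.\qquad∎$$

**Proof of Theorem 6.** We may assume $0<\epsilon<1$. Fix $\lambda\in[\mu,L]$ and let $\Omega=\mathbb C\setminus[\mu,L]$. We first prove
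$$(\rho_*(\lambda)-1)\sqrt{\lambda/\mu}\,\log(1/\epsilon)\le4\sqrt2\,N. \tag{11}$$
This is trivial if $\rho_*(\lambda)=1$, so assume $\rho_*(\lambda)>1$.

*Step 1: properties of $s$.* The function $s$ is continuous on $\Omega$, tends to zero at infinity, and satisfies $s(\bar\zeta)=s(\zeta)$. The matrix $G_{-\lambda}$ is similar to $\Delta_\lambda$ through the fixed matrix $(H+\lambda I)^{1/2}$. Hence $s(-\lambda)=\rho_*(\lambda)-1$.

Let $s_n(\zeta)$ be the expected squared Frobenius norm of a product of $n$ independent copies of $G_\zeta$. This product is a holomorphic function of $\zeta$ with values in a Hilbert space, so $\log s_n$ is subharmonic. Independence gives $s_{2n}\le s_n^2$. By (P2), $2^{-k}\log s_{2^k}$ decreases to $\log s$. A decreasing limit of subharmonic functions is subharmonic [22], so $\log s$ is subharmonic on $\Omega$.

*Step 2: a comparison function.* Using the principal square root, define on $\Omega$
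$$q(\zeta)=\sqrt{\frac{L+\lambda}{\mu+\lambda}\cdot\frac{\mu-\zeta}{L-\zeta}},\qquad\psi=\frac q{1+q}.$$
These functions are holomorphic and $\operatorname{Re}q>0$. Hence
$$0<|\psi|^2\le\operatorname{Re}\psi\le1,\qquad\psi(-\lambda)=\tfrac12,\qquad\psi(0)\le q(0)\le\sqrt{2\mu/\lambda}.$$
Fix $0<a<s(-\lambda)/4$, and set
$$v=s|\psi|^2,\qquad F=\log\frac{|p|^2}\epsilon-\frac Na\operatorname{Re}\psi .$$
Both $\log v$ and $F$ are subharmonic and invariant under complex conjugation. Wherever $v>a$, Proposition 5 gives
$$\log\frac{|p|^2}\epsilon\le\frac Ns=\frac{N|\psi|^2}v\le\frac Na\operatorname{Re}\psi,$$
so $F\le0$ there.

*Step 3: $F(0)\le0$.* Suppose instead that $F(0)>\delta>0$. By (6), there is $r>0$ such that $|p|^2<\epsilon e^\delta$ on the $r$-neighborhood $\mathcal N$ of $[\mu,L]$. The set $\{F>\delta\}$ avoids $\mathcal N$. Its component containing $0$ must be unbounded, by the maximum principle. So there are paths in $\{F>\delta\}$ from $0$ to points of arbitrarily large modulus.

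The component of $\{v>a\}$ containing $-\lambda$ is bounded. Its closure must meet $[\mu,L]$, since otherwise the maximum principle would give $v\le a$ on it. So there is a path from $-\lambda$ to a point of $[\mu,L]$ lying in $\{v>a\}\cup\mathcal N$.

Choose a disc centered at $0$ whose interior contains this second path. Stop a path of the first kind when it first reaches the boundary of the disc. Fold both paths into the closed upper half-disc by $\zeta\mapsto\operatorname{Re}\zeta+i|\operatorname{Im}\zeta|$. By symmetry, they remain in their respective sets.

Since $-\lambda<0<\mu$, their endpoints alternate around the boundary of the half-disc. The paths must therefore meet. This is impossible, because $\{F>\delta\}$ is disjoint from $\{v>a\}\cup\mathcal N$.

*Step 4: conclusion.* Since $p(0)=1$, the inequality $F(0)\le0$ gives $\log(1/\epsilon)\le(N/a)\sqrt{2\mu/\lambda}$. Letting $a$ increase to $s(-\lambda)/4$ proves (11).

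The polynomial $p$ has degree at most $N$. Chebyshev's extremal property and (6) give
$$\sqrt\epsilon\ge\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^N .$$
For $Q\ge4$, this implies $\sqrt Q\log(1/\epsilon)\le8N$. Adding this to (11) yields $\rho_*(\lambda)\sqrt{\lambda/\mu}\log(1/\epsilon)\le14N$. Maximize over $\lambda$. ∎

**Proof of Theorem 7.** We draw a random member of the family with $n$ blocks of size $d+1$, where $n>2N+1$. Let the $i$-th block of $\mathbf H_k$ be $H_{z_k^i}\oplus h^i$. The $z_k^i$ are independent samples. The $h^i$ are independent and uniform on $[\mu,L]$, and do not change with $k$.

Independently draw a standard Gaussian vector $y\in\mathbb R^{n(d+1)}$ and a Haar orthogonal matrix $U$. Set $w_0=0$ and $w^*=Uy$. The $k$-th query $w$ returns $U\mathbf H_k(U^\top w-y)$, together with a loss value determined by $U^\top w$, $y$ and $\mathbf H_k$.

*Step 1: the output lies in a small subspace.* Condition on $y$, all the $\mathbf H_k$, and the algorithm's internal randomness. We reveal $U$ only as it is needed. Let $E$, initially $\{0\}$, be the subspace on which $U$ has been revealed. By invariance of Haar measure, given the history, $U$ maps $E^\perp$ to $(UE)^\perp$ by a uniformly random isometry.

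At query $k$, the component of $w$ in $UE$ has a known preimage. If the remaining component is nonzero, its preimage has a uniformly random direction in $E^\perp$. Generate this direction by projecting a new independent standard Gaussian vector $\nu_k$ onto $E^\perp$, and add it to $E$. Then add $\mathbf H_k(U^\top w-y)$ to $E$ and reveal its image.

Treat the output as query $N+1$, with no response. By induction, $U^\top\hat w$ lies in
$$V_n=\operatorname{span}\Big(\{\mathbf H_Sy:S\ne\emptyset\}\cup\{\mathbf H_S\nu_k:1\le k\le N+1\}\Big),$$
where $S$ ranges over subsets of $\{1,\dots,N\}$. The assumed guarantee therefore implies
$$\mathbb E\operatorname{dist}(y,V_n)^2\le\epsilon\,n(d+1). \tag{12}$$

*Step 2: the limit $n\to\infty$.* The blocks of this finite collection of vectors are independent and identically distributed across $i$. Regard their first blocks as elements of the Hilbert space of square-integrable random vectors. Let $V$ be their span, and choose a basis of $V$ from among them. Any linear relation in this Hilbert space holds almost surely in every block. Hence the corresponding full vectors span $V_n$.

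By the strong law of large numbers, the Gram matrix of these vectors and $y$, divided by $n$, converges almost surely. The part of the limit belonging to the basis is invertible. Therefore
$$\operatorname{dist}(y,V_n)^2/n\to\operatorname{dist}(y^1,V)^2\quad\text{almost surely},$$
where $y^1$ is the first block of $y$. Fatou's lemma and (12) bound this limit by $(d+1)\epsilon$.

The $\nu_k$ are centered and independent of $y$ and the Hessians. Vectors built from them are thus orthogonal to vectors built from $y$, and do not reduce the distance. So some $X$ of the form (5), with associated polynomial $p$, satisfies
$$\mathbb E\|X\|_F^2+\frac1{L-\mu}\int_\mu^Lp(h)^2\,dh\le(d+1)\epsilon .$$
Expanding in Legendre polynomials shows that the maximum of $p^2$ on $[\mu,L]$ is at most $(N+1)^2$ times its mean. Thus $X$ is $(d+1)(N+1)^2\epsilon$-accurate, and Theorem 6 gives the stated inequality. The asymptotic lower bound follows from it, and the upper bound is Theorem 4. ∎

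### B.2 Specializations: Proofs

**Proof of Corollary 8.** Rounding $\lambda$ down to a point of $\Lambda$ and using monotonicity gives $\mathcal C\le\sqrt2\,\mathcal C_+$. The bound $\rho_*(\lambda)\le\rho_*(0)$ and a geometric sum give $\mathcal C_+=O(\rho_*(0)\sqrt Q)$.

Since $H^2\preceq\mathbb EH_z^2$, we have $L\le4\kappa\mu$. Lemma 2 then gives $\rho_*(\lambda)\le5\kappa\mu/\lambda$ on $[\mu,L]$. Hence
$$\mathcal C_+\le\sum_{i\ge0}\min\{\rho_*(0)2^{i/2},\,5\kappa2^{-i/2}\}=O\big(\sqrt{\rho_*(0)\kappa}\big).\qquad∎$$

**Proof of Corollary 9.** Fix a linear method. For each sequence of samples, the map $w_0\mapsto\hat w$ fixes $w^*$. By the chain rule, its derivative there is the matrix $X$ in (5). Its Lipschitz constant is bounded in terms of $L_{\max}$ and the coefficients alone. Dominated convergence gives
$$\mathbb E\sup_{0<\|w_0-w^*\|\le r}\frac{\|\hat w-w^*-X(w_0-w^*)\|^2}{\|w_0-w^*\|^2}\to0\qquad\text{as }r\to0 .$$
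The limit superior in the statement therefore equals $\|\mathbb E[X^\top X]\|$. This is the worst-case relative error on the quadratic problem with Hessians $H_z$. ∎

## Appendix C. Comparison to Existing Rates: Proofs

Throughout, let $T=H(H+\lambda I)^{-1}$.

**Example 10.** Here $\mathbb EH_z^2=\rho H^2$. Also, $\Delta_\lambda$ is $T$ times a centered scalar of variance $\rho-1$. At $\lambda=L$ we have $\|T\|=1/2$, so $\rho_*(L)=1+(\rho-1)/4\ge\rho/4$. ∎

**Example 11.** The Gaussian fourth-moment formula gives
$$\kappa=\frac{\operatorname{tr}H+2h_1}{h_d},\qquad\tilde\kappa=d+2,\qquad\rho=2+\frac{\operatorname{tr}H}{h_d}.$$
It also gives $\Phi_{\Delta_\lambda}(M)=TM^\top T+\operatorname{tr}(TM)T$. Testing at $M=T$ for the lower bound, and using the triangle inequality for the upper bound, we obtain
$$\operatorname{tr}T^2\le\rho_*(\lambda)-1\le2\operatorname{tr}T^2 .$$

Put $A=\max_ii\sqrt{h_i}$. At $\lambda=h_i$ we have $\operatorname{tr}T^2\ge i/4$, so $\mathcal C\ge A/(4\sqrt\mu)$. Conversely, $h_i\le A^2/i^2$ implies
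$$\operatorname{tr}T^2\le\int_0^\infty\min\Big\{1,\frac{A^4}{\lambda^2t^4}\Big\}\,dt=\frac{4A}{3\sqrt\lambda}.$$
Since $\sqrt L\le2A$, this gives $\mathcal C\le5A/\sqrt\mu$. The power-law rates follow by substitution. ∎

**Example 12.** We have $\mathbb E[xx^\top]=e_0e_0^\top+n^{-1/2}(I-e_0e_0^\top)$, so $H=I$. Thus $\rho$, $\tilde\kappa$ and $\kappa$ all equal $\|\mathbb EH_z^2\|$. This is at least $\mathbb E\|H_ze_0\|^2=1+\sqrt n$ and at most $\sup_z\|H_z\|\le2+\sqrt n$.

For any real matrix $M$, averaging over the sign and over $i$ gives
$$\mathbb E(x^\top Mx)^2\le2M_{00}^2+2\sum_{i\ge1}M_{ii}^2+\frac2{\sqrt n}\sum_{i\ge1}(M_{0i}^2+M_{i0}^2)\le2\|M\|_F^2 .$$
Hence $\mathbb E[\Delta_0\otimes\Delta_0]\preceq\mathbb E(xx^\top)^{\otimes2}\preceq2I$. By (P1), the norm of the left side equals its largest eigenvalue. So $\rho_*(0)\le3$, and $Q=4$ gives $\mathcal C\le6$. ∎
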